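# On the Least Noise-Sensitivity of Graph-Laplacian Regularised Reconstruction: A Sharp Characterisation on Lattices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under graph-Laplacian regularised reconstruction (GLR), observing fewer vertices can reduce the error caused by noise. This paper asks how far that error can be reduced, and by which sample sets. We answer both questions, up to factors depending only on the degree, for all grids and all Cayley graphs of finite abelian groups. The answer covers every regularisation parameter and every sample size up to $N/2$, where $N$ is the number of vertices. For bounded regularisation, the least noise-sensitivity has the order of the square root of the trace of the Laplacian pseudoinverse. This is $N$ on rings, $\sqrt{N\log N}$ on square grids and $\sqrt N$ on cubic grids of dimension at least three. It is attained by placing all samples in one hollow shell, whereas uniform random sampling is polynomially worse in dimensions two and three. At low signal-to-noise ratios (SNRs), these results also give the order of the least mean squared error (MSE).

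## I. Introduction

A signal on a network is often observed at only some vertices, and with noise. GLR fills in the other values by balancing agreement with the data against smoothness. Its MSE is the sum of a bias term and a noise term, and the noise term is not monotone in the sample set.

Sripathmanathan, Dong and Bronstein [1] studied this effect. They bounded the *noise-sensitivity* $\xi_2(S)$ of every set $S$ of $m$ vertices by a spectral quantity $B(m)$, which satisfies

$$\omega\frac Nm+m-1\le B(m)\le\omega\Big(\frac Nm+m-1\Big),\qquad \omega=\frac{(\lambda_2+\lambda_N)^2}{4\lambda_2\lambda_N}.$$

Here the $\lambda_i$ are the Laplacian eigenvalues. If $\omega$ is bounded, as on dense Erdős–Rényi graphs, any $\sqrt N$ vertices have noise-sensitivity $O(\sqrt N)$. On a $d$-dimensional grid, however, $\omega$ has order $N^{2/d}$, so $B(m)$ never falls below order $N^{1/2+1/d}$. On such graphs the position of the samples matters, which suggests a question: *how insensitive to noise can GLR be made by choosing the samples, and where should they go?*

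Earlier work treats neighbouring problems (Table I). Chen and Liu [2] analyse GLR under full observation. Bayesian sampling [3] and leader selection [4] optimise traces of inverse matrices, which can only improve when a vertex is added. Calder, Slepčev and Thorpe [5] find how many random noiseless labels Laplacian interpolation needs. As the regularisation vanishes, $\xi_2$ becomes a sum of squared harmonic measures. The spread of harmonic measure has been studied in the plane [6], on lattices [7], [8] and on expanders [9], but from one starting point or distribution at a time. We know of no earlier determination of the least $\xi_2$ on a grid of dimension at least two.

**Table I. Studies of the noise term of GLR.**

| Reference | Graphs | Sample sets | Result |
|---|---|---|---|
| Chen and Liu [2] | All | Full observation | Exact formula |
| Sripathmanathan et al. [1] | All | Any of size $m$ | Upper bound, depending on $\lambda_N/\lambda_2$ |
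| This paper | Grids, abelian Cayley graphs | Best of size $m$ | Matching upper and lower bounds |

The paper makes three contributions:

1. A spectral formula for the order of the least noise-sensitivity at each sample size, uniform in the regularisation (Theorem 1).
2. A construction attaining it: consecutive vertices in breadth-first order. The construction needs no symmetry (Theorem 2).
3. A lower bound for arbitrary sample sets, which shows that the $\sqrt N$ law of [1] fails in the plane by a factor of exactly $\sqrt{\log N}$ (Theorem 3).

## II. Background and Problem Formulation

### A. Graphs and graph signals

Graphs are finite, connected and unweighted. We write $\mathcal N$ for the vertex set, $N\ge2$ for its size, $D$ for the diameter and $B(x,r)$ for a closed ball. The combinatorial Laplacian $L$ has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$. The matrix $U_k$ holds the first $k$ vectors of an orthonormal eigenbasis.

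We use the full-band noise model of [1]. The signal is centred with covariance $U_kU_k^T$. The noise is independent of it, and centred with covariance $\sigma^2I$. Thus $\mathrm{SNR}=k/(N\sigma^2)$.

### B. Reconstruction method

Let $\Pi_S$ be the coordinate projection onto a non-empty set $S$. GLR with parameter $\mu>0$ applies to the data the matrix

$$R_S=(\Pi_S+\mu L)^{-1}\Pi_S=\mu^{-1}G_S\Pi_S,\qquad G_S=(L+\Pi_S/\mu)^{-1}.$$

As in [1],

$$\mathrm{MSE}_S=\xi_1(S)+\sigma^2\xi_2(S),\qquad \xi_1(S)=\|U_k-R_SU_k\|_F^2,\qquad \xi_2(S)=\|R_S\|_F^2 .$$

We use the standard random walk representation of $R_S$ [10]. Let $X_t$ cross each incident edge at rate one, and let $P_t=e^{-tL}$ have entries $p_t(x,y)$. Kill the walk at rate $1/\mu$ while it is in $S$. Let $T$ be the killing time and $Y=X_T$. Then

$$R_S(x,s)=\mathbb P_x(Y=s),$$

and $G_S(x,y)$ is the expected time spent at $y$ before $T$. In particular, $G_S$ is entrywise non-negative and decreases entrywise as $S$ grows.

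### C. Problem setting

We study $\min_{|S|=m}\xi_2(S)$ on the following graphs.

**Definition 1.** A *lattice* is a Cayley graph of a finite abelian group, or a grid (a Cartesian product of paths). This includes rings, circulant graphs and tori with arbitrary side lengths.

**Definition 2.** Consider a family of graphs of bounded degree, each with a root $o$, and put $b(r)=|B(o,r)|$. The graphs are *meshes* if the following hold with uniform constants.

- **(M1)** $|B(x,r)|\asymp b(r)\asymp b(2r)$. Also, $b(r)-b(r-1)\lesssim b(r)/r$ for integers $r\ge1$.
- **(M2)** For each fixed $a$, we have $p_t(x,y)\lesssim p_{t'}(x',y)$ whenever $t\ge1$, $2t\le t'\le3t$ and $\operatorname{dist}(x,x')\le a\sqrt t$.
- **(M3)** $p_t(x,x)\asymp1/b(\sqrt t)$ and $p_t(x,y)\lesssim1/b(\operatorname{dist}(x,y))$ for all $t>0$.

Condition (M2) is the parabolic Harnack inequality for the heat kernel. It follows from volume doubling and a Poincaré inequality [11]. We use that theorem only for simple random walk on $\mathbb Z^d$.

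**Lemma 1.** *Lattices of bounded degree are meshes.*

*Proof.* See Appendix A. ∎

The constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on the degree bound and the constants of Definition 2. For lattices they depend only on the degree. They never depend on $N$, $m$, $\mu$ or $S$.

## III. Main Theoretical Results

### A. Overview and proof approaches

Two spectral quantities describe the answer:

$$\gamma=\frac{\xi_2(\mathcal N)}N=\frac1N\sum_{i=1}^N\frac1{(1+\mu\lambda_i)^2},\qquad \Psi=1+\sum_{i=2}^N\frac1{\mu\lambda_i(1+\mu\lambda_i)} .$$

Note that $\Psi\ge N\gamma\geq 1$.

There are three obstacles to low noise-sensitivity. Averaging only $m$ values costs $N/m$. Each sample spreads its own noise nearby, which costs $\gamma m$. Finally, vertices at intermediate distances from $S$ average only part of $S$. This raises the total to at least order $\sqrt\Psi$, whatever $m$ is. We prove these three lower bounds, and then show that a shell meets all of them at once.

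### B. General results

**Proposition 1.** *On any graph, let $|S|=m$.*

*(a) $\xi_2(S)\ge N/m$ and $\xi_2(S)\ge\|R_{\mathcal N}\Pi_S\|_F^2$.*

*(b) For $0<\mu\le1$, the ratio of $\xi_2(S)$ to its value at $\mu=1$ lies in $[1,(1+\lambda_N)^2]$.*

*(c) $|\sqrt{\xi_1(S)}-\sqrt k|\le\sqrt{\xi_2(S)}$. If $\mathrm{SNR}\le k/N$, then $\mathrm{MSE}_S$ is within a factor $3$ of $k+\sigma^2\xi_2(S)$.*

*Proof.* (a) Each row of $R_S$ is a probability vector on $m$ points, and $G_S\ge G_{\mathcal N}$ entrywise.

(b) Let $H$ be harmonic extension from $S$, and let $\Lambda=H^TLH$. Harmonic extension minimises energy, so $0\preceq\Lambda\preceq\lambda_NI$. The non-zero columns of $R_S$ form $H(I+\mu\Lambda)^{-1}$. The singular values of $(I+\Lambda)(I+\mu\Lambda)^{-1}$ lie in $[1,1+\lambda_N]$.

(c) Use the triangle inequality and $\|R_SU_k\|_F^2\le\xi_2(S)$. This gives $\xi_1\le2k+2\xi_2$ and $k\le2\xi_1+2\xi_2$. The SNR condition says that $\sigma^2\ge1$. ∎

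By (b), the case $\mu<1$ reduces to $\mu=1$. **From now on, $\mu\ge1$.**

### C. Characterisation

**Theorem 1.** *On a lattice, for all $\mu\ge1$ and $1\le m\le N/2$,*

$$\min_{|S|=m}\xi_2(S)\;\asymp\;\frac Nm+\gamma m+\sqrt\Psi. \tag{1}$$

*Over sample sets of all sizes, $\min_S\xi_2(S)\asymp\sqrt\Psi$. The least sample size attaining this order has order $m^*=N/\sqrt\Psi$.*

*Proof.* The upper bound in (1) is Theorem 2 below. Each column of $R_{\mathcal N}$ has squared norm $\asymp\gamma$ (Lemma 2 in Appendix A). So Proposition 1(a) gives the first two terms of the lower bound, and Theorem 3 gives the third. For the last two claims, take $m=\min(\lceil m^*\rceil,\lfloor N/2\rfloor)$, and use $\gamma m^*\le\sqrt\Psi$, Theorem 3 and $\xi_2(S)\ge N/|S|$. ∎

At $\mu=1$ we have $\Psi\asymp\operatorname{tr}L^\dagger$. Hence, for bounded regularisation,

$$\min_S\xi_2(S)\asymp\sqrt{\operatorname{tr}L^\dagger}.$$

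On a regular graph, $\operatorname{tr}L^\dagger$ is Kemeny's constant divided by the degree.

### D. Existence

List the vertices as $v_1=o,v_2,\dots,v_N$ in order of distance from the root, breaking ties arbitrarily. A *window* is a set $\{v_{i+1},\dots,v_{i+m}\}$. Geometrically it is a shell around $o$, or a ball when $i=0$.

**Theorem 2.** *On a mesh, for all $\mu\ge1$ and $1\le m\le N/2$, some window $S$ of size $m$ satisfies*
$$\xi_2(S)\lesssim N/m+\gamma m+\sqrt\Psi .$$

*Proof sketch.* Seen from outside, a shell of thickness $\sqrt\mu$ behaves like a solid ball. The noise it sends outwards is bounded by the drop in $\operatorname{tr}G$ caused by adding the ball's outermost layer. These drops telescope as the radius varies, so a typical one is small. The same argument applies on the inside. Appendix B has the full proof. ∎

### E. Optimality

**Theorem 3.** *On a lattice, every non-empty $S$ satisfies $\xi_2(S)\gtrsim\sqrt\Psi$ for all $\mu\ge1$.*

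*Proof sketch.* Start a walk far from $S$, and start a second walk where the first is killed. Whatever the shape of $S$, the second walk survives an exponential time of mean $r^2$ with probability $\gtrsim\sqrt\mu/r$ (Appendix C). This is the order for a half-space. So the samples that influence distant vertices must also spread noise at every intermediate scale $r$. Summing over scales gives $\Psi$. Appendix D has the full proof. ∎

**Remark 1.** Formula (1) also holds on every mesh of dimension greater than two. By this we mean that $b(r)/b(r')\gtrsim(r/r')^\beta$ for $1\le r'\le r\le D$, with a fixed $\beta>2$. Lemma 2 then gives $\Psi\asymp\xi_2(\mathcal N)$, so Theorem 3 is not needed. On these graphs, the best sample set takes the square root of the noise-sensitivity of full observation.

### F. Asymptotics

**Corollary 1.** *On the $d$-dimensional grid or torus of side $n$, with $N=n^d$ and $1\le\mu\le n^2$, the orders are as in Table II.*

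**Table II. Least noise-sensitivity, and the least sample size attaining it.**

| $d$ | $\min_S\xi_2(S)$ | $m^*$ |
|---|---|---|
| $1$ | $N/\sqrt\mu$ | $\sqrt\mu$ |
| $2$ | $\sqrt{(N/\mu)\log(2N/\mu)}$ | $\sqrt{\mu N/\log(2N/\mu)}$ |
| $3$ | $\mu^{-3/4}\sqrt N$ | $\mu^{3/4}\sqrt N$ |
| $4$ | $\mu^{-1}\sqrt{N\log(2\mu)}$ | $\mu\sqrt{N/\log(2\mu)}$ |
| $\ge5$ | $\mu^{-1}\sqrt N$ | $\mu\sqrt N$ |

*Proof.* Insert $b(r)\asymp(1+r)^d$ into Lemma 2(c). ∎

**Corollary 2.** *On a lattice, if $\mathrm{SNR}\le k/N$ and $m\le N/2$, then*

$$\min_{|S|=m}\mathrm{MSE}_S\asymp k+\sigma^2\Big(\frac Nm+\gamma m+\sqrt\Psi\Big).$$

*The best of the at most $N$ windows is within a constant factor of the best of all $\binom Nm$ sample sets.*

*Proof.* Combine Proposition 1(c) with Theorems 1 and 2. ∎

Under the conditions of their theorem, the authors of [1] suggest drawing the samples at random. An elementary bound shows what this would cost on low-dimensional tori.

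**Proposition 2.** *Let $\mu=1$, and let $S$ be a uniformly random set of any given size in the $d$-dimensional torus of side $n$. Then $\mathbb E\,\xi_2(S)\gtrsim N/\log^2N$ for $d=2$, and $\mathbb E\,\xi_2(S)\gtrsim N^{2/3}$ for $d=3$.*

*Proof.* Put $p=|S|/N$ and $g=(L+pI)^{-1}$. By the Feynman–Kac formula, each entry of $(L+V)^{-1}$ is convex and decreasing in the diagonal matrix $V\ge0$. Given $s\in S$, the mean of $\Pi_S$ is at most $pI+\Pi_{\{s\}}$. Jensen's inequality and the Sherman–Morrison formula give

$$\mathbb E[G_S(x,s)\mid s\in S]\ge \frac{g(x,s)}{1+g(s,s)},\qquad\text{so}\qquad \mathbb E\,\xi_2(S)\ge\frac{p\operatorname{tr}g^2}{(1+N^{-1}\operatorname{tr}g)^2}.$$

At least $c\max(1,Np^{d/2})$ eigenvalues of $L$ are at most $p$. The numerator is therefore $\gtrsim\max(1/p,Np^{d/2-1})$, which is at least $N$ for $d=2$ and $N^{2/3}$ for $d=3$. Finally, $N^{-1}\operatorname{tr}g\le1+N^{-1}\operatorname{tr}L^\dagger$, which is $O(\log N)$ and $O(1)$ respectively. ∎

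## IV. Discussion

The $\sqrt N$ noise-sensitivity found in [1] for well-conditioned graphs does not require a spectral gap. For bounded regularisation, it is attainable on a lattice exactly when $\operatorname{tr}L^\dagger=O(N)$. Placement can be decisive. On the three-dimensional torus, the bound of [1] is at best of order $N^{5/6}$, random samples cannot beat $N^{2/3}$ on average, and a shell achieves the optimal $N^{1/2}$.

These results concern the regime where noise dominates. By Proposition 1(c), any set with $\xi_2(S)\ll k$ has bias close to $k$, so we do not recommend shells at high SNR. We have not optimised the constants or tested them numerically.

Two questions remain. Does the planar logarithm persist on two-dimensional meshes without translation symmetry? And does $\min_S\xi_2(S)\lesssim\sqrt{\operatorname{tr}L^\dagger}$ hold on every graph of bounded degree?

## Appendix A. Properties of Meshes

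### A. Proof of Lemma 1

*Volume growth.* Take a Cayley graph with symmetric generating set $\{g_1,\dots,g_\Delta\}$. Represent each element as $\sum\alpha_ig_i$ with $\alpha\in\mathbb Z_{\ge0}^\Delta$, choosing $\alpha$ least by total degree and then lexicographically. This order respects addition, so the set of chosen vectors is closed downwards.

Let $s_r$ count the chosen vectors of degree $r$. This is the size of a sphere of radius $r$. Sum $\alpha_i$ over all $i$ and all chosen $\alpha$ of degree $r+1$, and write $\alpha=\beta+e_i$ in each non-zero term. This gives
$$(r+1)s_{r+1}\le(r+\Delta)s_r .$$
Telescoping gives $rs_r\le\Delta\, b(r-1)$, which implies (M1).

For a grid with sides $n_1\le\dots\le n_d$, take a corner as root. Balls have size $\asymp\prod_i\min(r+1,n_i)$. Also $s_r\le\prod_{i<d}\min(r+1,n_i)$, and $s_r=0$ for $r>dn_d$. So (M1) holds.

*Heat kernel.* Let $\tilde X$ be the walk on $\mathbb Z^\Delta$ whose coordinates are independent rate-one simple random walks. The walk on the Cayley graph is its image under $\alpha\mapsto\sum\alpha_ig_i$. The walk on a grid is likewise the image of a simple random walk on $\mathbb Z^d$ under folding.

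In both cases paths lift, so (M2) follows by summing the Harnack inequality [11] over the preimages of $y$. An exponential moment bound gives $\mathbb P(\operatorname{dist}(X_0,X_t)\ge r)\lesssim e^{-r/\sqrt t}$ for $t\ge1$. Averaging (M2) over a ball then gives

$$p_t(x,y)\lesssim\frac{\mathbb P_x(X_{2t}\in B(y,\sqrt t))}{b(\sqrt t)}\lesssim\frac{e^{-\operatorname{dist}(x,y)/\sqrt{2t}}}{b(\sqrt t)} .$$

With doubling, this proves both upper bounds in (M3) for $t\ge1$. For $t\ge2$, half the mass of $p_{t/2}(x,\cdot)$ lies in $B(x,C\sqrt t)$, so $p_t(x,x)=\|p_{t/2}(x,\cdot)\|^2\gtrsim1/b(\sqrt t)$. For $t\le2$, bounded degree gives $p_t(x,x)\asymp1$ and $p_t\lesssim p_2$. ∎

### B. Spectral sums

Put $r_j=2^{j/2}\sqrt\mu$ for $j\ge0$, and

$$I(r)=\frac1\mu\int_0^{r^2}\frac{\min(1,t/\mu)}{b(\sqrt t)}\,dt .$$

**Lemma 2.** *On a mesh:*

*(a) $b(r)/r\gtrsim b(r')/r'$ for $1\le r'\le r\le D$.*

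*(b) Every column of $R_{\mathcal N}$ has squared norm $\asymp\gamma$, and $\gamma\gtrsim I(\sqrt\mu)\gtrsim1/b(\sqrt\mu)$.*

*(c) $\Psi\asymp1+NI(D)$.*

*(d) For $\sqrt\mu\le r\le D$,*
$$\frac{r^2}{\mu\, b(r)}\lesssim I(r)\lesssim\gamma+\sum_{r_j\le r}\frac{2^j}{b(r_j)}\lesssim\frac{\gamma r}{\sqrt\mu}.$$

*Proof.* (a) Place $\gtrsim r/r'$ disjoint balls of radius $r'$ along a geodesic of length $\lfloor r\rfloor$, and use (M1).

(b) Column $x$ has squared norm $\mu^{-2}\int_0^\infty te^{-t/\mu}p_t(x,x)\,dt$. Apply (M3).

(c) With $Z(t)=\operatorname{tr}P_t-1$,
$$\Psi-1=\frac1\mu\int_0^\infty(1-e^{-t/\mu})Z(t)\,dt .$$
By (M3), $Z(t)\lesssim N/b(\sqrt t)$. By (M2), all rows of $P_{2D^2}$ dominate a fixed multiple of one probability vector. Doeblin's argument then gives $\lambda_2\gtrsim D^{-2}$. Hence $Z(t)\lesssim e^{-ct/D^2}$ for $t\ge D^2$. These times contribute $\lesssim(D^2/\mu)\min(1,D^2/\mu)\lesssim NI(D)$, which proves the upper bound.

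For the lower bound we may assume $D$ is large, since otherwise $NI(D)\lesssim1$. By (a) and (M3), $\operatorname{tr}P_t\ge2$ for $t\le c^2D^2$. In that range $Z(t)\gtrsim N/b(\sqrt t)$. Finally, $I(cD)\gtrsim I(D)$ by a change of variable, because $b$ is increasing.

(d) The first bound holds because $b$ is increasing. For the second, split the integral at the points $r_j^2$ and use (b). For the third, (a) and (b) give $2^j/b(r_j)\lesssim2^{j/2}\gamma$. ∎

## Appendix B. Proof of Theorem 2

Put $\ell=\lceil\sqrt\mu\rceil$ and $\mathcal E(f)=\langle f,Lf\rangle$. Write $\|f\|_A$ for the $\ell^2$ norm of $f$ on $A$.

### A. Two lemmas

**Lemma 3.** *Let $r\ge\sqrt\mu$. Suppose $|A\cap B(z,ar)|\ge n\ge1$, where $a$ is a fixed constant. Then, for all $x$,*
$$G_A(x,z)\le\int_0^{r^2}p_t(x,z)\,dt+\frac{Cr^2}n .$$

*Proof.* Let $K_t=e^{-t(L+\Pi_A/\mu)}$ and $f=\mathbf 1-K_{3r^2}\mathbf 1$. Then $G_Af=\int_0^{3r^2}K_t\mathbf 1\,dt\le3r^2$.

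Let $O$ be the time the unkilled walk spends in $A$ before time $3r^2$. Since $\mu\le3r^2$, and by (M2),
$$f(y)=\mathbb E_y[1-e^{-O/\mu}]\ge\frac{\mathbb E_yO}{6r^2}\ge\frac1{6r^2}\int_{2r^2}^{3r^2}\sum_{v\in A}p_t(v,y)\,dt\gtrsim n\,p_{r^2}(z,y).$$
Thus $(G_AP_{r^2})(x,z)\lesssim r^2/n$. Now use $G_A=\int_0^{r^2}K_t\,dt+G_AK_{r^2}$ and $K_t\le P_t$. ∎

The next lemma says that a layer of samples hides whatever lies behind it. Its proof is a Caccioppoli-type energy estimate.

**Lemma 4.** *Let $U\ne\mathcal N$ and $\delta(y)=\operatorname{dist}(y,U^c)$. Suppose that $S\cap U=A\cap U$, and that $Q=\{1\le\delta\le4\ell\}$ is contained in $S$. If $\delta(x)\ge4\ell$, then*
$$\|G_S(x,\cdot)\|_S\lesssim\|G_A(x,\cdot)\|_{S\cap U}.$$

*Proof.* Let $g=G_A(x,\cdot)$. Define two piecewise linear functions of $\delta$:

- $\chi$ is $0$ for $\delta\le2\ell$ and $1$ for $\delta\ge3\ell$;
- $\eta$ is $1$ for $2\ell\le\delta\le3\ell$, and $0$ for $\delta\le\ell$ or $\delta\ge4\ell$.

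We have $Lg\le0$ away from $x$, and $\eta(x)=0$. Therefore, summing over edges,
$$\mathcal E(\eta g)=\langle\eta^2g,Lg\rangle+\sum_{\{y,z\}}g(y)g(z)(\eta(y)-\eta(z))^2\lesssim\|g\|_Q^2/\mu. \tag{2}$$

Let $f=G_S(x,\cdot)-\chi g$. Since $\chi\Pi_S=\chi\Pi_A$ and $\chi(x)=1$, we have $(L+\Pi_S/\mu)f=\chi Lg-L(\chi g)$. Pairing with $f$ gives
$$E:=\mathcal E(f)+\frac{\|f\|_S^2}\mu=-\sum_{\{y,z\}}(\chi(y)-\chi(z))\big[(f(y)-f(z))g(z)-f(z)(g(y)-g(z))\big].$$
Every edge on which $\chi$ varies lies in $Q$ and has $\eta=1$ at both ends. By Cauchy–Schwarz and (2),
$$E\lesssim\ell^{-1}\big(\mathcal E(f)^{1/2}\|g\|_Q+\|f\|_Q\,\mathcal E(\eta g)^{1/2}\big)\lesssim E^{1/2}\|g\|_Q/\sqrt\mu .$$
Hence $\|f\|_S\le\sqrt{\mu E}\lesssim\|g\|_Q$. Adding $\|\chi g\|_S\le\|g\|_{S\cap U}$ finishes the proof. ∎

We also need a trace inequality. If $A\subset A'$ and $Z=A'\setminus A$, then
$$G_A-G_{A'}=\mu^{-1}G_A\Pi_ZG_{A'}. \tag{3}$$
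Since $G_A\ge G_{A'}\ge0$ entrywise, it follows that
$$\mu^{-2}\|G_{A'}\Pi_Z\|_F^2\le\mu^{-1}(\operatorname{tr}G_A-\operatorname{tr}G_{A'}). \tag{4}$$

### B. Averaging over windows

Write $\rho(x)=\operatorname{dist}(o,x)$, $\rho_i=\rho(v_i)$ and $A_i=\{v_1,\dots,v_i\}$. For an integer $1\le n\le N/8$, let $r=r(n)=\rho_{8n}$. Then $1\le r\le8n$, and bounded degree gives $b(r)\asymp n$.

By (M1) and Lemma 2(a), each sphere around $o$ of radius at most $r$ has at most $C_1n/r$ vertices, for a constant $C_1\ge8$. Put
$$h=h(n)=\lceil8C_1\ell n/r\rceil\asymp\sqrt\mu\,n/r .$$
No $8\ell$ of these spheres can hold $h+1$ vertices. So
$$\rho_{j+h}\ge\rho_j+8\ell\qquad\text{whenever } j+h\le8n. \tag{5}$$

**Claim.** *If $h\le m\le5n$, some window $S$ of size $m$ has $\xi_2(S)\lesssim N/h+hI(r)+\gamma m$.*

Note that $h\le5n$ forces $r\ge\ell$. Take $n\le i<2n$ and $S=A_{i+m}\setminus A_i$. Row $x$ of $R_S$ has norm $\mu^{-1}\|G_S(x,\cdot)\|_S$. We bound it by Lemma 4 with the following choices. In each case, (5) gives the hypotheses.

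| Position of $x$ | $U$ | $A$ | $S\cap U$ |
|---|---|---|---|
| $\rho(x)\ge\rho_{i+m}-4\ell$ | $A_{i+m-h}^c$ | $A_{i+m}$ | $A_{i+m}\setminus A_{i+m-h}$ |
| $\rho(x)\le\rho_i+4\ell$ | $A_{i+h}$ | $A_i^c$ | $A_{i+h}\setminus A_i$ |
| Otherwise | $S$ | $\mathcal N$ | $S$ |

Sum over $x$, using (4) in the first two cases and Lemma 2(b) in the third:
$$\xi_2(S)\lesssim\frac{\operatorname{tr}G_{A_{i+m-h}}-\operatorname{tr}G_{A_{i+m}}}\mu+\frac{\operatorname{tr}G_{A_{i+h}^c}-\operatorname{tr}G_{A_i^c}}\mu+\gamma m .$$
Each numerator is a sum of $h$ consecutive non-negative one-vertex differences. Averaging over the $n$ values of $i$, some window satisfies
$$\xi_2(S)\lesssim\frac h{n\mu}\Big(\operatorname{tr}(G_{A_n}-G_{A_{7n}})+\operatorname{tr}(G_{A_{7n}^c}-G_{A_n^c})\Big)+\gamma m. \tag{6}$$

Both pairs $A\subset A'$ in (6) have $Z=A'\setminus A\subset B(o,r)$ and $|A\cap B(o,r)|\ge n$. We bound the diagonal of $G_A-G_{A'}$ in two regions.

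For $x\in B(o,2r)$, use Lemma 3 and $G_{A'}\ge G_{\mathcal N}=\int_0^\infty e^{-t/\mu}P_t\,dt$. These give
$$(G_A-G_{A'})(x,x)\lesssim\mu I(r)+r^2/n .$$
For other $x$, use (3) and $\sum_{z\in Z}\mu^{-1}G_{A'}(x,z)\le1$, followed by Lemma 3 and (M3). These give
$$(G_A-G_{A'})(x,x)\le\max_{z\in Z}G_A(x,z)\lesssim r^2/n .$$
So each trace in (6) is $\lesssim n\mu I(r)+Nr^2/n$. Since $r^2/(\mu n^2)\asymp h^{-2}$, the Claim follows.

### C. Choosing the scale

We may assume $N\ge40$, because $\xi_2\le N$ always. Then $n_0=\lceil m/5\rceil\le N/8$.

*Case 1: $h(n_0)>m$.* Then $r(n_0)<8C_1\ell$, so the window $S=A_m$ has diameter $O(\sqrt\mu)$. Lemma 3 with radius $\sqrt\mu$ gives
$$R_S(x,s)\le eR_{\mathcal N}(x,s)+C/m\qquad(s\in S).$$
Hence $\xi_2(S)\lesssim\gamma m+N/m$.

*Case 2: $h(n_0)\le m$.* Let $n$ be the largest integer in $[n_0,N/8]$ such that $n=n_0$ or $h(n)\le\min(m,m^*)$. The Claim applies to this $n$. It remains to bound $N/h$ and $hI(r)$.

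If $n+1\le N/8$, then $2h(n)\ge h(n+1)>\min(m,m^*)$. Otherwise $h\gtrsim\sqrt\mu N/r\gtrsim m^*$, because Lemma 2 gives $\Psi\gtrsim NI(r)\gtrsim r^2/\mu$. Either way, $N/h\lesssim N/m+\sqrt\Psi$.

If $h\le m^*$, then $hI(r)\lesssim m^*\Psi/N=\sqrt\Psi$. Otherwise $n=n_0\le m$, and Lemma 2(d) gives $hI(r)\lesssim\gamma m$. ∎

## Appendix C. Survival from the Killing Point

In this appendix the graph is an abelian Cayley graph, and $S$ is any non-empty set. Fix $0<q\le1/\mu$. Put
$$V=\Pi_S/\mu,\qquad G^q=(L+V+qI)^{-1},\qquad \varepsilon=\sqrt{q\mu}\le1,$$
and define
$$w(x)=qG^q\mathbf 1(x)=1-\mathbb E_xe^{-qT},\qquad F(x)=G^qVw(x)=\mathbb E_x[e^{-qT}w(Y)].$$
Thus $w(x)$ is the probability that the walk outlives an independent exponential time of rate $q$.

**Lemma 5.**

*(a) If $\frac14\le w(x)\le\frac34$, then $F(x)\gtrsim\varepsilon$.*

*(b) If $w(x)\ge\frac14$, then $\mathbb E_xw(Y)\gtrsim\varepsilon$.*

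We first show that $F$ controls the variation of $w$, using the classical device of comparing a solution with its translates. We then show that $w$ cannot be too flat where it takes intermediate values.

### A. Comparison with translates

We have $Lw=q(1-w)-Vw$. The killing rate is at most $1/\mu$, so
$$w\ge q\mu/(1+q\mu). \tag{7}$$
It follows that $|Lw|\le w/\mu$, and hence $e^{-t/\mu}w\le P_tw\le e^{t/\mu}w$.

Let $z$ be a group element of length at most $2\Delta\ell$. A subscript $z$ denotes translation, so $w_z(y)=w(y+z)$. By (M2),
$$w_z\le e\,(P_\mu w)_z\lesssim P_{2\mu}w\lesssim w .$$
Translations commute with $L$. Therefore
$$(L+V+qI)(w_z-w)=(V-V_z)w_z\le Vw_z\le CVw .$$
Applying $G^q\ge0$ gives $w_z-w\le CF$. Using also $-z$,
$$|w(y+z)-w(y)|\lesssim F(y)+F(y+z). \tag{8}$$
Moreover, $(L+2I/\mu)F\ge Vw\ge0$. This implies
$$P_\mu F\le e^2F,\qquad F(y')\lesssim F(y)\quad\text{for neighbours }y,y'. \tag{9}$$

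### B. Smoothing

Let $\kappa$ be the law of $\sum_i(\alpha_i+\alpha_i')g_i$, where all $\alpha_i,\alpha_i'$ are independent and uniform on $\{0,\dots,\ell-1\}$. On $\mathbb Z^\Delta$, the law of $\alpha+\alpha'$ is at most $\ell^{-\Delta}$, and its increments are at most $\ell^{-\Delta-1}$. Both vanish outside $[-1,2\ell]^\Delta$. On that box, the law of $\tilde X_\mu$ is $\gtrsim\ell^{-\Delta}$ by the local limit theorem. Projecting to the group gives
$$\kappa(z)+\ell\,|\kappa(z-g_i)-\kappa(z)|\lesssim p_\mu(0,z).$$

Set $u=\sum_z\kappa(z)w_z$, so that $0\le u\le1$. We have
$$u(y+g_i)-u(y)=\sum_z(\kappa(z-g_i)-\kappa(z))\,(w(y+z)-w(y)).$$
Hence (8) and (9) give
$$|u-w|\lesssim F,\qquad |u(y')-u(y)|\lesssim F(y)/\ell\quad\text{for neighbours }y,y'. \tag{10}$$

Put $\psi=\sum_z\kappa(z)(Vw)_z$, so that $0\le\psi\lesssim P_\mu Vw$. Entrywise, $P_\mu\le e^2e^{-\mu(L+V+qI)}$, and so $G^qP_\mu\le e^2G^q$. Thus
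$$Lu=q(1-u)-\psi,\qquad G^q\psi\lesssim F. \tag{11}$$

### C. Proof of (a)

Write $F(x)=\delta\varepsilon$. We assume that $\delta$ is below a sufficiently small constant and derive a contradiction.

Let $\theta=1/400$, $t_0=\theta/q$ and $t\in[t_0,2t_0]$. For a large constant $a$, define
$$U=\{y:\ F(y)\le aF(x),\ \operatorname{dist}(x,y)\le a/\sqrt q\}.$$
Start the walk at $x$. Let $\zeta$ be the minimum of $t$, $T$ and the exit time from $U$. We show that each of three events has probability at most $1/10$.

*1) The walk leaves $U$ at time $\zeta$.* The process $e^{-qs}F(X_s)\mathbf 1\{s<T\}$ is a non-negative supermartingale. Apply the maximal inequality to it, and Doob's inequality to $\tilde X$. The probability is at most $e^{2\theta}/a+C/a^2$. Fix $a$ so that this is at most $1/10$.

*2) $|w(X_\zeta)-w(x)|>1/8$.* The process $M_s=u(X_s)+\int_0^sLu(X_{s'})\,ds'$ is a martingale. By (10), its predictable quadratic variation grows at rate $\lesssim\delta^2q$ inside $U$. So $\mathbb E|M_\zeta-M_0|\lesssim\delta$. By (11),
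$$\mathbb E\int_0^\zeta|Lu(X_s)|\,ds\le2\theta+e^{2\theta}G^q\psi(x)\le2\theta+C\delta .$$
By (9) and (10), $|u-w|\lesssim\delta$ on $U$ and its neighbours. Altogether,
$$\mathbb E|w(X_\zeta)-w(x)|\le2\theta+C\delta\le1/80 .$$
Now apply Markov's inequality.

*3) $T\le t$ and $w(Y)\ge1/8$.* This has probability at most $8e^{2\theta}F(x)\le1/10$.

If none of these events occurs, the walk stays in $U$ and alive up to time $t$, and $w(X_t)\le7/8$. Let $\phi_t(y)$ be the probability that it stays in $U$, is alive at time $t$, and has $X_t=y$. Then
$$\langle\phi_t,1-u\rangle\ge\tfrac7{80}-C\delta\ge\tfrac1{16}.$$
By (11),
$$q/16\le\langle\phi_t,Lu\rangle+\langle\phi_t,\psi\rangle. \tag{12}$$

We now bound the right-hand side. Let $H$ be the principal submatrix of $L+V$ on $U$, so that $\phi_t=e^{-tH}\mathbf 1_{\{x\}}$. The spectral theorem and (M3) give
$$\mathcal E(\phi_t)\le(He^{-2tH})(x,x)\le t^{-1}e^{-tH}(x,x)\le t^{-1}p_t(x,x)\lesssim q/b(\sqrt t).$$
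Only $O(b(\sqrt t))$ edges meet $U$. On each of them, $u$ varies by $O(\delta\sqrt q)$, by (10). Summation by parts and Cauchy–Schwarz therefore give
$$|\langle\phi_t,Lu\rangle|\lesssim\mathcal E(\phi_t)^{1/2}\,b(\sqrt t)^{1/2}\,\delta\sqrt q\lesssim\delta q .$$
For the other term, (11) gives
$$\frac1{t_0}\int_{t_0}^{2t_0}\langle\phi_t,\psi\rangle\,dt\le\frac{e^{2\theta}}{t_0}G^q\psi(x)\lesssim\delta q .$$
Averaging (12) over $t$ yields $q/16\le C\delta q$. This is false for small $\delta$. ∎

### D. Proof of (b)

Let $Z=\{F\ge c\varepsilon\}$, where $c\le3/4$ is small. By (a), $Z$ contains every vertex with $\frac14\le w\le\frac34$. By (8) and (9), a step from a vertex outside $Z$ changes $w$ by at most $1/2$.

So a walk started where $w\ge1/4$ has $w>3/4$ at all times before it enters $Z$. If it is killed before entering $Z$, then $w(Y)>3/4\ge c\varepsilon$. If it first enters $Z$ at $y$ while alive, the conditional mean of $w(Y)$ is $\mathbb E_yw(Y)\ge F(y)\ge c\varepsilon$. ∎

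## Appendix D. Proof of Theorem 3

First consider an abelian Cayley graph. Write $\xi=\xi_2(S)$ and $J=\{j\ge0:r_j\le D\}$. Proposition 1(a) and Lemma 2(b) give $\xi^2\gtrsim N\gamma\ge1$. By Lemma 2(b)–(d), it remains to show that
$$N\sum_{j\in J}\frac{2^j}{b(r_j)}\lesssim\xi^2. \tag{13}$$

Let $w_j$ and $F_j$ be the functions of Appendix C for $q=r_j^{-2}$, so that $\varepsilon=2^{-j/2}$. Put $W_j=\sum_{s\in S}w_j(s)^2$.

### A. Survival creates noise-sensitivity

We claim that
$$\xi\gtrsim\sum_{j\in J}\frac{4^jW_j}{b(r_j)}. \tag{14}$$

Fix $s\in S$ and start the walk there, with its lift $\tilde X$ at the origin. Let $T_q$ be an independent exponential time of rate $q=r_j^{-2}$. Then
$$qG^q(s,x)=\mathbb P_s(T_q<T,\ X_{T_q}=x),$$
and this measure has total mass $w_j(s)$. Optional stopping gives
$$\mathbb E\|\tilde X_{T\wedge T_q}\|_2^2=\Delta\,\mathbb E(T\wedge T_q)=\Delta r_j^2w_j(s).$$
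Graph distance is at most $\sqrt\Delta\,\|\tilde X\|_2$. By Markov's inequality, at least three quarters of the mass lies in $B_j=B(s,2\Delta r_j)$. Since $R_S(x,s)\ge G^q(s,x)/\mu$,
$$\sum_{x\in B_j}R_S(x,s)\ge\tfrac34\,2^jw_j(s).$$

Consider the unit vectors $e_j=|B_j|^{-1/2}\mathbf 1_{B_j}$ for $j\in J$. By doubling and Lemma 2(a), $\langle e_i,e_j\rangle\lesssim2^{-|i-j|/4}$. Their Gram matrix therefore has bounded norm, so $\sum_j\langle f,e_j\rangle^2\lesssim\|f\|^2$ for every $f$. Take $f=R_S(\cdot,s)$ and sum over $s$ to obtain (14).

### B. Small scales

The functions $w_j$ decrease to zero. Let $j_*$ be the first index for which $w_j<1/4$ on more than $N/2$ vertices.

For $j<j_*$, Lemma 5(b) and Cauchy–Schwarz give
$$N2^{-j/2}\lesssim\sum_x\mathbb E_xw_j(Y)=\mathbf 1^TR_Sw_j\le\sqrt{N\xi W_j}.$$
Hence $W_j\gtrsim N2^{-j}/\xi$. Substituting into (14) shows that the terms of (13) with $j<j_*$ sum to $O(\xi^2)$.

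### C. Large scales

We may assume $j_*\in J$, since otherwise no terms remain. By (7), $w_0\ge1/2$. Also $w_j\le2w_{j+1}$, because $1-e^{-2y}\le2(1-e^{-y})$. So each vertex with $w_{j_*}<1/4$ has $w_j\in[\frac14,\frac12]$ for some $j<j_*$.

Let $N_j$ count the vertices with $w_j\in[\frac14,\frac12]$. Then $\sum_{j<j_*}N_j\ge N/2$. By Lemma 5(a),
$$N_j2^{-j/2}\lesssim\sum_xF_j(x)=\langle G^q\mathbf 1,Vw_j\rangle=2^jW_j .$$
Insert this into (14) and use Lemma 2(a). For every $i\in J$ with $i\ge j_*$,
$$\xi\gtrsim\sum_{j<j_*}\frac{N_j2^{j/2}}{b(r_j)}\gtrsim\frac{N2^{i/2}}{b(r_i)}\ge2^{i/2}.$$
Using both of the last two bounds,
$$N\sum_{i\in J,\ i\ge j_*}\frac{2^i}{b(r_i)}\lesssim\xi\sum_{i\in J,\ i\ge j_*}2^{i/2}\lesssim\xi^2 .$$
This proves (13).

### D. Grids

A grid with sides $n_1,\dots,n_d\ge2$ is the image of the torus $\prod_i\mathbb Z_{2n_i}$ under a $2^d$-to-one folding map $\pi$. This map intertwines the two Laplacians. With $S'=\pi^{-1}(S)$, it follows that
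$$R_S(\pi x,s)=\sum_{\pi s'=s}R_{S'}(x,s').$$
All terms are non-negative, so $2^d\xi_2(S)\ge\xi_2(S')$. Eigenvectors of the grid lift to the torus, so the torus has at least as large a value of $\Psi$. The bound for the torus therefore gives the bound for the grid. ∎
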